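\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{A Sharp Threshold for Conic Covers in Approximate Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The linearly relaxed approximate linear program (LRALP) can be built on a few states whose feature vectors generate all others by nonnegative combinations. We determine the cost of letting the coefficients of these combinations sum to $\zeta\ge1$. Take a deterministic Markov decision process (MDP) with $A$ actions and discount factor $\alpha$, whose optimal value function the features approximate within $\eps$. With about $A^\ell$ queries, the smallest error that any planner can guarantee for the value of a given state is $(1+\zeta)\alpha^\ell\eps/(1-\zeta\alpha^\ell)$ if $\zeta\alpha^\ell<1$, and is an unbounded multiple of $\eps$ otherwise. This is exact in the limit of many actions or a long horizon, for covers that grow slowly with the budget. For stochastic MDPs with rewards of both signs and polynomially many actions and successors, hardness persists at $\eps=0$: polynomially many queries suffice if and only if $\zeta=1+O(1-\alpha)$. With nonnegative rewards and $\eps=0$, polynomially many noiseless queries suffice for every $\zeta$.
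\end{abstract}

\section{Introduction}
Most Markov decision processes (MDPs) that arise in applications have too many states to be solved exactly. A planner with no further information can search the tree of action sequences, at a cost that is exponential in the horizon and cannot in general be avoided \cite{KMN02}. A common remedy is to supply a few basis functions whose span contains a good approximation to the optimal value function. In this paper we ask how much of the model a planner must then read, and by what factor it must inflate the approximation error $\eps$.

The approximate linear program (ALP) of Schweitzer and Seidmann \cite{SS85} has one variable per basis function. Its error is $O(\eps/(1-\alpha))$, where $\alpha$ is the discount factor \cite{dFVR03}, but it has a constraint for every state-action pair. The constraints can be sampled \cite{dFVR04}, with a guarantee that refers to the state distribution of an optimal policy. Lakshminarayanan, Bhatnagar and Szepesv\'ari \cite{LBS18} introduced the linearly relaxed ALP (LRALP) and a geometric rule for choosing constraints. One selects a \emph{conic cover}: a set of states whose feature vectors generate all other feature vectors by nonnegative combinations.

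Their bound for conic covers \cite[Theorem IV.2]{LBS18} is linear in the size of the coefficients. They propose to control this size through the largest sum of coefficients, $\zeta$, which we call the \emph{weight} of the cover. This suggests that a cover of weight $2$ is nearly as useful as one of weight $1$. However, the bound reaches the solution of the LRALP only through \cite[Theorem IV.1]{LBS18}, which needs a Lyapunov function in the span of the basis. Measured against such a function, the weight is exactly $1$. The separable bases proposed in that paper have a natural cover of weight $2$, and their span contains no positive function. It is thus open whether a small weight is enough by itself.

The known positive results need a weight very close to $1$. Tsitsiklis and Van Roy \cite{TVR96} analyzed value iteration on representative states under the condition $\zeta\alpha<1$, and obtained the error bound $(1+\zeta)\eps/(1-\zeta\alpha)$. Zanette et al.\ \cite{ZLKB19} obtain polynomial bounds for a finite horizon $H$ when the analogous quantity is $1+O(1/H)$. Shariff and Szepesv\'ari \cite{SS20} turn the LRALP into a polynomial-time planner, assuming a constant feature and hence $\zeta=1$. These are analyses of particular algorithms, and they leave room for a better algorithm that tolerates larger weights.

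Lower bounds for arbitrary planners are known for general features. Du et al.\ \cite{DKWY20} show that the approximation error must be inflated by a factor that grows with the dimension. For $\eps=0$, exponential lower bounds hold with exponentially many actions \cite{WAS21}, in undiscounted episodic problems \cite{WAJ21}, and in fixed-horizon problems with polynomially many actions \cite{WSG22}. The authors of \cite{WSG22} point out that their construction does not directly extend to discounting. None of these results provides the planner with a small cover of weight near $1$, so they do not decide the question.

Our main contribution is a pair of lower bounds that do. Both hold for adaptive randomized planners that know the transitions and observe rewards without noise. The first shows that the bound of \cite{TVR96}, applied with the deepest lookahead that the budget allows, is asymptotically the minimax error in deterministic MDPs, including its constant and its pole. The second concerns $\eps=0$, rewards of both signs, and polynomially many actions and successors. It shows that the query complexity is $A^{\Theta(\ln\zeta/(1-\alpha))}$, where $A$ is the number of actions, when $\zeta\le2$ and the exponent exceeds a constant. We also show that the signs matter: for $\eps=0$ and nonnegative rewards, an adaptively chosen LRALP of polynomial size is exact for every weight.

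\section{Background}
We use the notation of \cite{LBS18}; see \cite{Put94} for the standard facts below. An MDP has a finite state space $\cS$, actions $\cA=\{1,\dots,A\}$ with $A\ge2$, rewards $g_a(s)\in[-1,1]$, transition matrices $P_a=(p_a(s,s'))$ and a discount factor $\alpha\in(0,1)$. We write $H=1/(1-\alpha)$. We let $b$ be the largest number of successors of a state-action pair, so that $b=1$ in a deterministic MDP.

The Bellman operator $TJ=\max_a(g_a+\alpha P_aJ)$ is monotone and is an $\alpha$-contraction in the maximum norm. Its unique fixed point is the optimal value function $J^*$. The feature vectors $\phi(s)\in\R^k$ are the rows of a matrix $\Phi$, and the \emph{approximation error} is
\[
\eps=\min_{r\in\R^k}\norm{J^*-\Phi r}_\infty .
\]
The ALP minimizes a linear objective subject to $\Phi r\ge g_a+\alpha P_a\Phi r$ for all $a$. An LRALP replaces these constraints by some of their nonnegative combinations.

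\section{Conic Covers and the Query Model}
A set $\cS_0\subset\cS$ of $m$ states is a \emph{conic cover of weight at most} $\zeta\ge1$ if there is a matrix $\Lambda\in\R_+^{\cS\times\cS_0}$ with
\[
\phi(s)=\sum_{u\in\cS_0}\Lambda(s,u)\phi(u),\qquad
\sum_{u\in\cS_0}\Lambda(s,u)\le\zeta\qquad(s\in\cS).
\]
We take the row of each $u\in\cS_0$ to be the unit vector $e_u$. For $J\in\R^{\cS}$, we write $\Lambda J$ for $\Lambda$ applied to the restriction of $J$ to $\cS_0$. Then $\Lambda J=J$ for all $J$ in the span of $\Phi$. In particular, the quantity $\norm{\Lambda\psi}_{\infty,\psi}=\max_s(\Lambda\psi)(s)/\psi(s)$ used in \cite{LBS18} equals $1$ whenever the Lyapunov function $\psi$ is in the span.

The separable example of \cite{LBS18} has $\phi(s_1,s_2)=(h_1(s_1),h_2(s_2))$ with $h_i(s_{i0})=0$. The identity $\phi(s_1,s_2)=\phi(s_1,s_{20})+\phi(s_{10},s_2)$ gives a cover of weight $2$. Every function in the span vanishes at $(s_{10},s_{20})$, and appending a constant feature breaks the identity.

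An \emph{instance} consists of an MDP, features, a cover and a target state $s_0$. A \emph{planner} is given $\cS,\cA,\alpha,\Phi,\cS_0,\Lambda$ and $s_0$, and returns an estimate of $J^*(s_0)$. A \emph{query} at $(s,a)$ returns $g_a(s)$ and $p_a(s,\cdot)$ exactly. Planners may be adaptive and randomized, and computation is free. One query yields the ALP constraint of the pair, as well as any number of simulated transitions from it. Our lower bounds therefore apply to constraint sampling, constraint generation and simulation-based methods alike. They also apply to the norm $\norm{\cdot}_{1,c}$ of \cite{LBS18}, by taking $c=e_{s_0}$.

The planner that will turn out to be optimal uses the columns of $\Lambda$ as its basis. For an integer $\ell\ge1$, it solves
\begin{equation}\label{eq:lp}
\min\bigl\{\one^\top v:\ v\in\R^{\cS_0},\ v(u)\ge(T^\ell\Lambda v)(u)\text{ for all }u\in\cS_0\bigr\}.
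\end{equation}
This is an LRALP. Indeed, fix an $\ell$-step policy started at $u$, and give the ALP constraint of each pair a weight equal to its expected discounted number of visits. The weighted sum telescopes, and the constraint of \eqref{eq:lp} at $u$ says that all these sums hold. Multi-step constraints of this kind appear in \cite{PZ09}. For $\ell=1$, we keep all $A$ constraints of each state in $\cS_0$, as in \cite{SS20}.\footnote{Read literally, \cite[Theorem IV.2]{LBS18} adds up the $A$ constraints of a state. They must be kept apart: with one state and rewards $0$ and $1$, their sum gives the value $H/2$ instead of $H$.}

\section{Main Results}
We begin with the upper bound against which the lower bounds are measured. It is the argument of \cite{TVR96} applied to $T^\ell$, and we claim no novelty for it.

\begin{theorem}[Error bound]\label{thm:upper}
Let $\beta=\alpha^\ell$ and assume $\zeta\beta<1$. Then \eqref{eq:lp} has a unique solution $\hat v$, and
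\[
\norm{\Lambda\hat v-J^*}_\infty\le\frac{(1+\zeta)\eps}{1-\zeta\beta},\qquad
\bigl|(T^\ell\Lambda\hat v)(s_0)-J^*(s_0)\bigr|\le\frac{(1+\zeta)\beta\eps}{1-\zeta\beta}.
\]
The estimate $(T^\ell\Lambda\hat v)(s_0)$ can be computed with $2(m+1)A^\ell b^{\ell-1}$ queries.
\end{theorem}
\begin{proof}
The map $Gv=(T^\ell\Lambda v)|_{\cS_0}$ is a monotone $\zeta\beta$-contraction. Let $\hat v$ be its fixed point. Any feasible $v$ satisfies $v\ge Gv\ge G^2v\ge\dots\to\hat v$, so $\hat v$ is the unique solution. Since $\Lambda$ fixes the span of $\Phi$, we have $\norm{\Lambda J^*-J^*}_\infty\le(1+\zeta)\eps$. Hence
\[
\norm{\Lambda\hat v-J^*}_\infty
\le\norm{\Lambda(T^\ell\Lambda\hat v-T^\ell J^*)}_\infty+(1+\zeta)\eps
\le\zeta\beta\norm{\Lambda\hat v-J^*}_\infty+(1+\zeta)\eps .
\]
This gives the first bound, and applying $T^\ell$ gives the second. Evaluating $T^\ell$ at one state needs at most $A\sum_{t<\ell}(Ab)^t\le2A^\ell b^{\ell-1}$ queries.
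\end{proof}

The bound blows up as $\zeta\alpha^\ell$ approaches $1$, and more queries help only by increasing $\ell$. Our first main result shows that every planner behaves in this way.

\begin{theorem}[Lower bound on the error]\label{thm:lower}
Let $A\ge2$ and $\ell,j\ge1$ be integers, and let $\alpha\in(0,1)$, $\zeta\ge1$ and $\eta\in(0,1]$. Put
\[
\beta=\alpha^\ell,\qquad w_j=(1+\zeta)\sum_{i=0}^{j-1}(\zeta\beta)^i,
\]
and let $0<\bar\eps\le\min\{1,(\zeta\beta)^j\}/(2w_j)$. There is a family of deterministic instances, differing only in their rewards, with rewards in $[0,1]$, approximation error at most $\bar\eps$, and a cover of weight at most $\zeta$ and size
\[
m=k\le2\bigl(16\,\ell^3\lceil\log_2A\rceil^2w_j^2/\eta^2\bigr)^j,
\]
for which the following holds. Every planner that makes at most $A^{\ell+1}/10$ queries has, on some member of the family, error at least $\beta w_j\bar\eps/(1+\eta)$ with probability at least $2/5$.
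\end{theorem}

As $j\to\infty$, the factor $\beta w_j$ tends to the factor of Theorem~\ref{thm:upper} if $\zeta\beta<1$, and to infinity otherwise. To state the resulting trade-off, consider the deterministic instances with rewards in $[0,1]$ and a cover of weight at most $\zeta$ and size at most $\exp\sqrt{\ln N}$. Such a cover is negligible compared with a budget of $N$ queries. Let $\cE(N)$ be the infimum of all $C$ such that some planner with $N$ queries has error at most $C\eps$ with probability at least $2/3$ on each of these instances.

\begin{corollary}[Exact trade-off]\label{cor:exact}
Fix $\zeta\ge1$ and consider either of the following limits.
\begin{enumerate}
\item[(a)] Fix $\alpha$ and a non-integer $x>1$, let $A\to\infty$ with $N=A^x$, and put $\beta=\alpha^{\lfloor x\rfloor}$.
\item[(b)] Fix $A\ge2$ and $x>0$, let $H\to\infty$ with $N=A^{xH}$, and put $\beta=e^{-x}$.
\end{enumerate}
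In both cases,
\[
\cE(N)\longrightarrow
\begin{cases}
\dfrac{(1+\zeta)\beta}{1-\zeta\beta}&\text{if }\zeta\beta<1,\\[2mm]
\infty&\text{if }\zeta\beta\ge1.
\end{cases}
\]
\end{corollary}
\begin{proof}
Let $\ell_-$ be the largest integer with $2(1+\exp\sqrt{\ln N})A^{\ell_-}\le N$, and let $\ell_+$ be the smallest with $N\le A^{\ell_++1}/10$. In case (a), both eventually equal $\lfloor x\rfloor$. In case (b), both are $(1+o(1))xH$. Thus $\alpha^{\ell_\pm}\to\beta$. If $\zeta\beta<1$, Theorem~\ref{thm:upper} with $\ell_-$ gives the upper bound.

For the lower bound, fix $j$ and $\eta$ and apply Theorem~\ref{thm:lower} with $\ell_+$. Its cover has size polynomial in $\ln N$, so it is eventually admissible. Hence $\liminf\cE(N)\ge\beta w_j/(1+\eta)$. Now let $j\to\infty$ and $\eta\to0$.
\end{proof}

Case (a) with $1<x<2$ covers the budget of the ordinary LRALP. At that budget the condition $\zeta\alpha<1$ is necessary. Without it, no function of $\zeta$ and $\alpha$, linear or otherwise, bounds the ratio of the error to $\eps$. So the assumption of a Lyapunov function in the span cannot be traded for a bound on the weight. Case (b) shows that, even with two actions, a bounded ratio takes $A^{(1-o(1))H\ln\zeta}$ queries when $\zeta>1$.

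One might attribute the threshold to the propagation of approximation errors, and expect it to disappear when $\eps=0$. The second main result shows that it remains.

\begin{theorem}[Lower bound with no approximation error]\label{thm:zero}
Let $\zeta>1$, and let $\ell\ge1$ and $A\ge100\ell^2$ be integers with $12\ell+2\le H(1-1/\zeta)$. There is a family of instances, differing only in their rewards, with $\eps=0$, rewards in $[-1/4,3/4]$, a cover of weight at most $\zeta$, and
\[
k\le72(\ell\log_{10}A)^2,\qquad m=2k,\qquad b\le k+1,
\]
for which the following holds. Every planner that makes at most $A^{\ell/9}/10$ queries has, on some member of the family, error at least $H/(4\zeta)$ with probability at least $2/5$.
\end{theorem}

\begin{corollary}\label{cor:zero}
Let $\zeta\le2$, $H\ln\zeta\ge28$ and $A\ge H^2$. Consider the instances with $\eps=0$, rewards in $[-1,1]$, weight at most $\zeta$ and $m,b\le A^2$. For any tolerance in $[0,H/8)$, the number $N^*$ of queries needed to estimate $J^*(s_0)$ with probability $2/3$ satisfies
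\[
\tfrac1{10}A^{(H\ln\zeta)/504}\le N^*\le4A^{3H\ln\zeta+3}.
\]
\end{corollary}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper} with depth $\lfloor H\ln\zeta\rfloor+1$, noting that $\alpha\le e^{-1/H}$. For the lower bound, $1-1/\zeta\ge(\ln\zeta)/2$, so $\ell=\lfloor H(1-1/\zeta)/14\rfloor$ satisfies $\max\{1,(H\ln\zeta)/56\}\le\ell\le H/28$. Theorem~\ref{thm:zero} applies, with $b\le m\le1.44A\log_{10}^2A\le A^2$.
\end{proof}

The upper bound needs no lower limit on $H\ln\zeta$, and the class of instances grows with $\zeta$. Hence a number of queries polynomial in $A,b,m$ and $H$ suffices if and only if $\zeta=1+O(1/H)$. The number of actions has to grow in this statement, since for fixed $A$ and $\eps=0$ the planner of \cite{WAJ21} is query-efficient without any cover.

Theorem~\ref{thm:zero} also applies to the setting of \cite{LBS18,SS20}. Add $1/4$ to all rewards and append a constant feature. The rewards then lie in $[0,1]$ and $\eps$ is still $0$. The construction shows that all feature vectors lie in the convex hull of $\phi(\cS_0)$ dilated by the factor $\zeta$ about its center. Thus the core-state assumption of \cite{SS20} cannot be relaxed by a dilation of $1+\omega(1/H)$.

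For the cover itself, however, the negative rewards in Theorem~\ref{thm:zero} are needed.

\begin{theorem}[Nonnegative rewards]\label{thm:pos}
If $\eps=0$ and all rewards are nonnegative, then $J^*$ can be computed exactly with $m^2A(1+H\ln\zeta)$ queries. It is obtained from an LRALP with basis $\Lambda$, nonnegative variables and adaptively selected states.
\end{theorem}

The rewards in Theorem~\ref{thm:lower} are nonnegative too. So beyond the threshold, this exact result cannot be extended to an error bound $C\eps$ with $C$ depending only on $\zeta$ and $\alpha$.

\section{Proof of Theorem~\ref{thm:lower}}
Both lower bounds end with the following standard argument.

\begin{lemma}\label{lem:hide}
Let $M$ be a random instance that differs from a fixed instance $M_0$ only in its rewards. Suppose that for each $(s,a)$ the rewards differ with probability at most $\delta$, and that in $M$ the value $J^*(s_0)$ equals each of $\mu-\Delta$ and $\mu+\Delta$ with probability $1/2$. Then every planner with $N\le1/(10\delta)$ queries has, on some realization of $M$, error at least $\Delta$ with probability at least $2/5$.
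\end{lemma}
\begin{proof}
Fix the planner's random seed and run it on $M_0$, stopping it with output $0$ if it attempts more than $N$ queries. The queries and the output of this run do not depend on $M$. The output is at distance at least $\Delta$ from $J^*(s_0)$ with probability at least $1/2$. The run on $M$ is the same with probability at least $1-N\delta\ge9/10$. Averaging over the seed finishes the proof.
\end{proof}

We hide a reward in a tree, as in \cite{KMN02}, and give the nodes nearly orthogonal features, as in \cite{DKWY20}. The new step is to make the states of the cover the roots of further trees. Each level of this recursion multiplies the planner's uncertainty by $\zeta\beta$ and adds a fresh approximation error. We work with approximation error $1+\eta$ and rescale at the end.

Let $\rho=\zeta\beta$ and $w_0=0$, so that $w_i=\rho w_{i-1}+1+\zeta$. For $0\le i\le j$, define
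\[
g_i^\pm=\rho^{\,i-j}w_j\pm w_i .
\]
Since $w_j\ge\rho^{\,j-i}w_i$, these numbers lie in $[0,2w_j\max\{1,\rho^{-j}\}]$. Moreover, $g_0^+=g_0^-$, and
\begin{equation}\label{eq:rec}
\zeta\bigl(\beta g_{i-1}^\pm\pm1\bigr)=g_i^\pm\mp1\qquad(1\le i\le j).
\end{equation}

We use the polynomial set systems of \cite{NW94}. Let $L=\ell\lceil\log_2A\rceil$ and choose a prime $q\in[2Lw_j/\eta,\,4Lw_j/\eta]$. For a word $x\in\cA^t$ with $1\le t\le\ell$, read its binary encoding as the coefficients of a polynomial over $\mathbb F_q$ of degree less than $L$. Let $D(x)\subset\mathbb F_q^2$ be the graph of this polynomial. Then $|D(x)|=q$, and for distinct words of equal length,
\begin{equation}\label{eq:design}
|D(x)\cap D(x')|/q\le L/q\le\eta/(2w_j).
\end{equation}

\textbf{States and features.} There is an absorbing state $\bot$ with reward $0$ and feature vector $0$. We define a \emph{switch of order $i$} recursively. Each switch has a distinguished state, its \emph{root}.

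A switch of order $0$ consists of its root, where every action leads to $\bot$. A switch of order $i\ge1$ consists of a tree and of $\ell q^2$ disjoint switches of order $i-1$, its \emph{children}, indexed by $(t,y)\in\{1,\dots,\ell\}\times\mathbb F_q^2$. The states of the tree are the words over $\cA$ of length at most $\ell$, and the empty word is the root. Action $a$ appends the letter $a$, except at words of length $\ell$, where it leads to $\bot$.

The MDP consists of $\bot$ and one switch of order $j$, whose root is $s_0$. The cover $\cS_0$ is the set of the roots of all switches, and these receive distinct unit vectors as features. A word $x$ of length $t\ge1$ receives
\[
\phi(x)=\frac{\zeta\alpha^{\ell-t}}{q}\sum_{y\in D(x)}\phi\bigl(\text{root of child }(t,y)\bigr).
\]
The weight is at most $\zeta$, and $m=k=\sum_{i=0}^j(\ell q^2)^i\le2(\ell q^2)^j$, as required.

\textbf{Rewards.} Each switch of positive order has an independent uniform key $z\in\cA^{\ell+1}$, and each switch is \emph{on} or \emph{off}. The outermost switch is on with probability $1/2$, independently of the keys. If a switch is off, so are its children. If it is on, its child $(t,y)$ is on exactly when $y\in D(z_1\cdots z_t)$.

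The root of a switch of order $0$ pays $\beta g_0^+$ in either case. In a switch of order $i\ge1$, action $a$ at a word $x$ of length $\ell$ pays $g_i^+$ if the switch is on and $xa=z$, and pays $g_i^-$ otherwise. All other rewards are zero. Consequently, a word $x$ of length $t$ in this switch has
\[
J^*(x)=\begin{cases}
\alpha^{\ell-t}g_i^+&\text{if the switch is on and $x$ is a prefix of $z$},\\
\alpha^{\ell-t}g_i^-&\text{otherwise.}
\end{cases}
\]
In particular, for every $i\ge0$, the root has value $\beta g_i^+$ when the switch is on and $\beta g_i^-$ when it is off.

\begin{claim}
For every realization, the approximation error is at most $1+\eta$.
\end{claim}
\begin{proof}
Let the coordinate of $r$ at the root of a switch of order $i$ be $\beta g_i^++1$ if the switch is on, and $\beta g_i^--1$ if it is off. The error is then $1$ at the roots and $0$ at $\bot$.

Take a word $x$ of length $t\ge1$ in a switch of order $i$. Let $\chi$ be the fraction of $y\in D(x)$ for which child $(t,y)$ is on. By \eqref{eq:rec},
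\[
\phi(x)^\top r=\alpha^{\ell-t}\bigl(\chi(g_i^+-1)+(1-\chi)(g_i^-+1)\bigr).
\]
If the switch is on and $x$ is a prefix of its key, then $\chi=1$ and the error is $\alpha^{\ell-t}\le1$. Otherwise $\chi\le\eta/(2w_j)$, by \eqref{eq:design} or because all children are off. The error is then $\alpha^{\ell-t}(1+\chi(2w_i-2))\le1+\eta$.
\end{proof}

Now multiply all rewards by $\bar\eps/(1+\eta)$. They lie in $[0,1]$ by the assumption on $\bar\eps$, and the approximation error is at most $\bar\eps$. Let $M_0$ be the instance with all switches off. The reward of a pair can differ from that in $M_0$ only if the pair spells the key of its switch, which has probability at most $A^{-(\ell+1)}$. Lemma~\ref{lem:hide} with $\Delta=\beta w_j\bar\eps/(1+\eta)$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:zero}}
Without approximation error the recursion above has nothing to amplify, so a different construction is needed. A state will carry a list of guesses about a hidden sign vector. Its reward will be uninformative unless most of the guesses are right. An action deletes some guesses, which creates enough room to undo the discount and refill the list at random.

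Put $d=\lfloor\log_{10}(A/\ell)\rfloor$. Since $A/\ell\ge10\sqrt A$, we have $d\ge\frac12\log_{10}A$. Let $L=4d\ell$, $n=3L$ and $k=\binom n2\le72(\ell\log_{10}A)^2$. Index the coordinates of $\R^k$ by pairs $\{i,j\}\subset\{1,\dots,n\}$. Let $\cB$ be the unit ball of $\norm{\cdot}_1$, whose vertices are $\pm e_{ij}$. For $z\in\{\pm1\}^n$, define $\theta(z)\in\R^k$ by $\theta(z)_{ij}=z_iz_j$.

A \emph{guess} is a vector
\[
\tau=\sigma_i\sigma_je_{ij}+\sigma_i\sigma_he_{ih}+\sigma_j\sigma_he_{jh},
\]
where $i,j,h$ are distinct indices and $\sigma_i,\sigma_j,\sigma_h$ are signs. It is \emph{right} if $(z_i,z_j,z_h)=\pm(\sigma_i,\sigma_j,\sigma_h)$. We have $\tau^\top\theta(z)=3$ for a right guess and $\tau^\top\theta(z)=-1$ for a wrong one. (The inequalities $\tau^\top\theta\ge-1$ are the triangle inequalities of the cut polytope \cite{DL97}.)

A list of guesses is \emph{fresh} if each guess involves an index that no earlier guess involves. Deleting guesses from a fresh list leaves it fresh. Let $K_t$ be the convex hull of the sums of fresh lists of length $t$, with $K_0=\{0\}$.

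\begin{lemma}\label{lem:refill}
For $0\le t<L$, we have $K_t+\cB\subset K_{t+1}$. In particular, $0\in K_L$.
\end{lemma}
\begin{proof}
By convexity, it suffices to add a vertex $\pm e_{ij}$ to the sum of a fresh list of length $t$. The list involves at most $n-3$ indices, so it misses some $h\notin\{i,j\}$. Choose $\sigma_i\sigma_j$ to be the sign of the vertex. The two guesses on $\{i,j,h\}$ with $\sigma_h=1$ and $\sigma_h=-1$ average to that vertex, and appending either one gives a fresh list.
\end{proof}

\begin{lemma}\label{lem:rare}
Let $z$ be uniform, and let $X$ be the number of right guesses in a fixed fresh list of length $L$. Then $\Pr(X\ge3L/4)\le A^{-\ell/9}$.
\end{lemma}
\begin{proof}
Take a guess in the list and an index $h$ of it that no earlier guess involves. The coordinates of $z$ other than $z_h$ determine which earlier guesses are right. Given them, the present guess is right with probability at most $1/2$. By induction, $\mathbb E\,3^X\le2^L$. Markov's inequality gives $\Pr(X\ge3L/4)\le(16/27)^{d\ell}$. This is at most $A^{-\ell/9}$, because $\frac12\log_{10}(27/16)>1/9$.
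\end{proof}

\textbf{States and features.} Let $R=dH/(\alpha\zeta)$. Since $H\ge2$, we have $H/\alpha=H^2/(H-1)\le H+2$. The assumption on $\ell$ then gives
\begin{equation}\label{eq:radius}
R+3L\le d\,(H/\zeta+2+12\ell)\le dH=\zeta\alpha R .
\end{equation}
For each vertex $e$ of $\cB$ there is a \emph{cover state} with feature vector $\alpha Re$. For each vertex $e$ and each fresh list $(\tau_1,\dots,\tau_L)$ there is a \emph{list state} with feature vector
\[
\phi(s)=Re+\tau_1+\dots+\tau_L .
\]
By \eqref{eq:radius}, $\norm{\phi(s)}_1\le\zeta\alpha R$. Hence the $2k$ cover states form a conic cover of weight at most $\zeta$, and all feature vectors lie in $\zeta$ times their convex hull. The convex hull of the feature vectors of the list states is $K=R\cB+K_L$.

\textbf{Transitions.} Divide the positions $1,\dots,L$ into $\ell$ blocks of size $4d$. An action $a$ is a set of $d$ positions within one block. There are $\ell\binom{4d}{d}\le\ell(256/27)^d\le A$ such sets, and we repeat some of them to obtain exactly $A$ actions.

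For a list state $s$ and an action $a$, let $x=\phi(s)-\sum_{t\in a}\tau_t$. Then $x\in R\cB+K_{L-d}$, and $\norm{x}_1\le R+3(L-d)\le d(H-1)$ by \eqref{eq:radius}. Applying Lemma~\ref{lem:refill} $d$ times,
\[
\frac x\alpha=x+\frac{x}{H-1}\in R\cB+K_{L-d}+d\cB\subset K .
\]
By Carath\'eodory's theorem, we can choose a distribution $p_a(s,\cdot)$ on at most $k+1$ list states with
\begin{equation}\label{eq:move}
\alpha\sum_{s'}p_a(s,s')\phi(s')=\phi(s)-\sum_{t\in a}\tau_t .
\end{equation}
Likewise $Re\in K$, since $0\in K_L$. From the cover state of $e$, every action leads to a distribution on at most $k+1$ list states with mean feature vector $Re$. None of these choices depends on $z$.

\textbf{Rewards.} Let $z$ be uniform and put $r=\theta(z)/(4d)$. Cover states pay $0$. At a list state, every action pays
\[
g(s)=\min_{a}\sum_{t\in a}\tau_t^\top r\in[-1/4,\,3/4].
\]
By \eqref{eq:move}, at a list state,
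\[
(T\Phi r)(s)=g(s)+\phi(s)^\top r-\min_a\sum_{t\in a}\tau_t^\top r=\phi(s)^\top r .
\]
At the cover state of $e$, both $T\Phi r$ and $\Phi r$ equal $\alpha Re^\top r$. Thus $J^*=\Phi r$, and $\eps=0$.

Let $s_0$ be the cover state of $e_{12}$, so that $J^*(s_0)=z_1z_2H/(4\zeta)$. Let $M_0$ be the instance in which all list states pay $-1/4$. If some block of a list contains $d$ wrong guesses, then $g(s)=-1/4$. Otherwise more than $3L/4$ of the guesses are right, which has probability at most $A^{-\ell/9}$ by Lemma~\ref{lem:rare}. Lemma~\ref{lem:hide} completes the proof. \qed

The same family is hard for control. Suppose that a controller starts at $s_0$ and makes $N$ queries before each step. Through step $t$, it has queried or visited at most $(t+1)(N+1)$ pairs, and its run agrees with the run on $M_0$ until it meets a differing reward. Its expected return, averaged over $z$, is therefore at most $-(H-1)/4+(N+1)H^2A^{-\ell/9}$. The average of $J^*(s_0)$ is $0$.

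\section{Proof of Theorem~\ref{thm:pos}}
Let $v^*\ge0$ be the restriction of $J^*$ to $\cS_0$, so that $J^*=\Lambda v^*$. The planner keeps a set $\cX$ of states, initially empty, at which all actions have been queried. This set determines the polyhedron
\[
F=\bigl\{v\in\R_+^{\cS_0}:\ (\Lambda v)(s)\ge(T\Lambda v)(s)\text{ for all }s\in\cX\bigr\},
\]
which contains $v^*$. We enlarge $\cX$ in rounds until $v^*$ is the least element of $F$.

At the start of a round, let $V$ be the linear span of $F$. Call $u\in\cS_0$ \emph{null} if $v(u)=0$ for all $v\in V$. Divide the other states of $\cS_0$ into classes, putting two states together when their coordinates are positive multiples of each other on $V$. In each class $C$, let $u_C$ be a state with the largest multiple.

Call a state $s$ \emph{$C$-pure} if every $u$ with $\Lambda(s,u)>0$ is null or belongs to $C$. For such a state there is a number $\omega(s)\in[0,\zeta]$ with
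\[
(\Lambda v)(s)=\omega(s)\,v(u_C)\qquad(v\in V).
\]
The state $u_C$ is $C$-pure, with $\omega(u_C)=1$.

For each class $C$, the planner makes a walk from $u_C$. At the current state $s$, it queries all actions. If some successor $s'$ is $C$-pure and has $\omega(s')\ge\omega(s)/\alpha$, it moves to $s'$. Otherwise it stops, and we call the last state $s_C$. Since $\omega\le\zeta$, a walk visits at most $1+H\ln\zeta$ states.

After the walks, all visited states are added to $\cX$. If the span of $F$ has not changed, the planner terminates. Every other round lowers $\dim V$, and there are no classes when $\dim V=0$. Hence there are at most $m^2$ walks, which gives the stated number of queries.

\begin{claim}
At termination, every $y\in F$ satisfies $y\ge v^*$.
\end{claim}
\begin{proof}
Suppose not. The points of $F$ that violate the inequality then form a nonempty relatively open subset of $F$. Consider the linear functionals $y\mapsto y(u)$ for non-null $u$, and
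\[
y\mapsto v^*(u)y(u')-v^*(u')y(u)
\]
for $u,u'$ in different classes with $v^*(u),v^*(u')>0$. None of them vanishes on $V$, so none vanishes on all of $F$. As $F$ is convex, their zero sets are nowhere dense in $F$. We may therefore choose a violating $y\in F$ at which all of them are nonzero.

Let $\kappa$ be the maximum of $v^*(u)/y(u)$ over non-null $u$. Then $\kappa>1$. The ratio is constant on each class, and by the choice of $y$ the maximum is attained on exactly one class $C$. The vector $h=\kappa y-v^*$ is nonnegative and vanishes exactly on $C$ and the null states. Hence $\Lambda h\ge0$, with equality exactly at the $C$-pure states.

Let $s=s_C\in\cX$, and let $a$ be an optimal action at $s$. Subtracting the Bellman equation of $J^*$ from $\kappa$ times the constraint on $y$ gives
\[
0=(\Lambda h)(s)\ge(\kappa-1)g_a(s)+\alpha(P_a\Lambda h)(s).
\]
Both terms on the right are nonnegative. So $g_a(s)=0$, and all successors of $(s,a)$ are $C$-pure. Dividing the Bellman equation at $s$ by $v^*(u_C)>0$, we get $\omega(s)=\alpha\sum_{s'}p_a(s,s')\omega(s')$. Thus some $C$-pure successor has $\omega(s')\ge\omega(s)/\alpha$, and the walk would not have stopped at $s$.
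\end{proof}

It follows that $v^*$ is the unique minimizer of $\one^\top v$ over $F$, and the planner returns $\Lambda v^*=J^*$. \qed

\section{Numerical Illustration}
The table evaluates the limit in Corollary~\ref{cor:exact}(a) for $\alpha=0.9$. Each entry is the best ratio of error to $\eps$ that a planner with $A^x$ queries can guarantee as $A\to\infty$. The entries come from the formula and involve no simulation.
\begin{center}
\begin{tabular}{c|cccc}
 & $\lfloor x\rfloor=1$ & $\lfloor x\rfloor=2$ & $\lfloor x\rfloor=4$ & $\lfloor x\rfloor=8$\\\hline
$\zeta=1$   & $18$     & $8.53$   & $3.82$   & $1.51$\\
$\zeta=1.1$ & $189$    & $15.6$   & $4.95$   & $1.72$\\
$\zeta=1.5$ & $\infty$ & $\infty$ & $103$    & $3.04$\\
$\zeta=2$   & $\infty$ & $\infty$ & $\infty$ & $9.29$
\end{tabular}
\end{center}
At the budget of the ordinary LRALP, raising the weight by ten percent multiplies the worst-case error by more than ten. Longer horizons are less forgiving. For $\alpha=0.999$, the discount factor of the queuing experiment in \cite{LBS18}, the limit for $\zeta=2$ is finite only when $\lfloor x\rfloor\ge693$.

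\section{Conclusion}
We have shown that the usefulness of a conic cover is governed by the product $\zeta\alpha^\ell$, where $\ell$ is the lookahead that the planner can afford. In deterministic MDPs, a multi-step LRALP is asymptotically minimax optimal when this product is below $1$, and otherwise no planner keeps the error within a bounded multiple of $\eps$. With many actions and rewards of both signs, the same threshold holds at $\eps=0$ for $\zeta\le2$, up to a constant factor in the exponent. These are worst-case statements over all bases of a given weight, and particular bases may behave better. It remains open to find the constant in the exponent of Corollary~\ref{cor:zero}, and to decide whether the cover in Theorem~\ref{thm:lower} must grow exponentially with $j$.

\end{document}
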